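# Additive Regression for Density Responses When the Transformation Is Unknown

Claude

*Autonomous unpublished manuscript*

**Abstract.** Additive models for density responses rest on a transformation of densities into a linear space, and the right transformation is rarely known. We show that the regression relation can be estimated at the univariate rate without knowing, selecting or estimating it. Suppose that, on some transformed scale, the response is a sum of $d$ components with $s\ge2$ derivatives and an error that is independent of the predictors. If the error is Gaussian and the components are smooth in its Cameron–Martin norm, semidefinite programming estimates the conditional mean distribution function with squared $L_2$ risk $O(n^{-2s/(2s+1)})$, uniformly over all measurable inverse transformations. One observation per density suffices. Under a regularity condition, the conditional Wasserstein mean is estimated at the same rate from $n^{s/(2s+1)}$ observations per density. For general errors, and inverse transformations with $k$ bounded derivatives on a space such as $C[0,1]$ or $L_p$ with $1<p<\infty$, the minimax rate is $n^{-2s/(2s+1)}+n^{-2k/(2k+d)}$. In the underlying scalar problem every linear smoother loses a logarithmic factor, and so does every estimator if the space is $L_1$.

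**Keywords:** Additive models; Grothendieck's inequality; Minimax rates; Random densities; Transformation selection.

## 1. Introduction

Suppose that each of $n$ subjects contributes a predictor $\mathbf X_i\in[0,1]^d$ and a random density $f_i$ on $[0,1]$, the latter seen through a sample $Y_{i,1},\dots,Y_{i,N_i}$. Han, Müller, and Park (2020) avoided the curse of dimensionality for such data with the model
$$\Psi(f_i)=g_0+\sum_{j=1}^d g_j(X_{i,j})+\varepsilon_i .\tag{1.1}$$
Here $\Psi$ maps densities into a function space, the $g_j$ are function-valued, and $\varepsilon_i$ is independent of $\mathbf X_i$. For known $\Psi$ and twice differentiable components, they obtained asymptotic normality at the rate $n^{-2/5}$ when the $N_i$ grow faster than $n^{6/5}$.

They also pointed out that $\Psi$ is unknown in practice and that a wrong choice misspecifies the model. They used cross-validated Wasserstein prediction error to choose between the log quantile density and log hazard transformations of Petersen and Müller (2016). This raises a basic question. Does the univariate rate come from knowing a scale on which the effects add, or merely from the existence of such a scale?

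Later additive models also fix the scale. Jeon and Park (2020) used a given Hilbert space structure. The additive Fréchet regression of Choi et al. (2026) needs no transformation, but for distributions it targets a monotone version of the additive projection of the conditional mean quantile function. Under (1.1), that function is in general not additive.

Unknown transformations of a scalar response have a long history (Breiman and Friedman 1985; Linton, Sperlich, and Van Keilegom 2008). The closest result to ours is that of Horowitz and Mammen (2007), who obtained the univariate rate for $G(\sum_jg_j(x_j))$ with unknown $G$ and real-valued $g_j$. When the $g_j$ take values in $\mathbb R^D$ and $G$ has $k$ derivatives, general bounds for compositions (Schmidt-Hieber 2020) contain the term $n^{-2k/(2k+D)}$. For densities $D=\infty$, and these bounds give nothing.

We show that the existence of an additive scale is enough, in two situations.

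- If the error is Gaussian and the components have $s$ derivatives in its Cameron–Martin norm, the inverse transformation may be any measurable map (Corollary 1).
- For general errors, under a condition on the geometry of the function space, $sd$ derivatives of the inverse transformation suffice, and fewer do not (Theorems 2 and 3).

Neither result requires a condition on the distribution of the predictors. We estimate the regression relation and not the components, which are not identified when $\Psi$ is unrestricted.

The argument has two steps. First, a smooth function of an additive function has bounded mixed derivatives. For regular designs, the tensor product theory of Lin (2000) then gives the univariate rate up to a power of $\log n$ that grows with $d$. Second, the interactions created by a transformation are far from having full rank. We quantify this with Grothendieck's theorem and use it to remove the logarithm. Theorem 4 shows that the second step is impossible for linear smoothers, and impossible altogether in $L_1$.

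Section 2 describes the model and the estimator, and Section 3 states the results. Section 4 verifies the assumptions in examples. The remaining proofs are in the Appendix.

## 2. Model and Estimation

### 2.1. Additive Density Regression With an Unknown Transformation

Fix integers $d\ge2$, $s\ge2$ and $k\ge1$. We absorb $g_0$ into the error and write
$$f_i=T\big(g(\mathbf X_i)+\varepsilon_i\big),\qquad g(\mathbf x)=\sum_{j=1}^dg_j(x_j).\tag{2.1}$$
The error takes values in a separable Banach space, and the $g_j$ take values in a Banach space $\mathbb B$ that is continuously embedded in it. The measurable map $T$ plays the role of $\Psi^{-1}$ but need not be injective. The spaces, the map $T$, the components and the error distribution are all unknown.

The triples $(\mathbf X_i,\varepsilon_i,N_i)$ are iid, $\varepsilon_i$ is independent of $\mathbf X_i$, and $N_i\ge1$. Given these triples, the observations of subject $i$ are independent draws from $f_i$. The distribution $P$ of $\mathbf X$ on $[0,1]^d$ is arbitrary.

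Let $F_f$ and $Q_f$ be the distribution and quantile functions of $f$. Our targets are
$$\bar F(\cdot|\mathbf x)=\mathrm E(F_f\mid\mathbf X=\mathbf x),\qquad \bar Q(\cdot|\mathbf x)=\mathrm E(Q_f\mid\mathbf X=\mathbf x).$$
Neither definition refers to a transformation. The first is the distribution function of the mean density $\mathrm E(f|\mathbf X=\mathbf x)$. The Wasserstein distance $d_W$ is the $L_2$ distance between quantile functions, so the second is the conditional Wasserstein Fréchet mean (Petersen and Müller 2019). For any prediction rule, the mean squared distance to $\bar Q$ is exactly the excess Wasserstein prediction error.

We treat both targets together and let $\Phi$ stand for $F$ or $Q$. Either is almost everywhere the distribution function of a probability measure on $[0,1]$, with $\int\varphi\,dQ=\int_0^1\varphi(F(y))\,dy$. In $L_2[0,1]$,
$$\Phi(t)=t+\sum_{r\ge1}\frac{2\sin(\pi rt)}{\pi r}\int\cos(\pi ru)\,d\Phi(u).\tag{2.2}$$

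### 2.2. Estimation

We first construct an estimator for a scalar response $Z$. Let $V_l$ be the space of piecewise polynomials of degree at most $s$ on the $2^l$ dyadic subintervals of $[0,1]$. We use the orthogonal multiwavelets $\psi_{l,\nu}$ of Alpert (1993). For $l=0$ they span $V_0$. For $l\ge1$ they span $V_l\ominus V_{l-1}$, and there are $s+1$ of them supported on each dyadic interval of length $2^{1-l}$. We scale them to have supremum norm one.

For a vector of levels $\mathbf l\in\{0,1,\dots\}^d$, let $\psi_{\mathbf l,\boldsymbol\nu}(\mathbf x)=\prod_j\psi_{l_j,\nu_j}(x_j)$ and $|\mathbf l|=\sum_jl_j$. Denote the ordered levels by $l_{(1)}\ge\dots\ge l_{(d)}$. We consider expansions
$$h=\sum_{\mathbf l}h_{\mathbf l},\qquad h_{\mathbf l}=\sum_{\boldsymbol\nu}c_{\mathbf l,\boldsymbol\nu}\psi_{\mathbf l,\boldsymbol\nu}.$$
For each $\mathbf l$, select the two coordinates with the largest levels, breaking ties by position. Fixing $\nu_j$ in all other coordinates leaves a matrix of coefficients, which we call a *slice*. The max-norm of a matrix $M$ is
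$$\gamma_2(M)=\min\Big\{\max_a|u_a|\,\max_b|v_b|:\ M_{ab}=\langle u_a,v_b\rangle\Big\},$$
where the $u_a,v_b$ are Euclidean vectors. If $M$ has $J$ columns, then
$$\max|M_{ab}|\le\gamma_2(M)\le J^{1/2}\max|M_{ab}|.\tag{2.3}$$

Put $\alpha=\min(s,k/d)$, define $L$ by $2^L=n^{1/(2\alpha+1)}$, and let
$$\tau(\mathbf l)=\begin{cases}\min\{l_{(2)},\,l_{(1)}-l_{(d)}\},&k\ge sd,\\ l_{(1)}-l_{(d)},&k<sd.\end{cases}$$
For tuning constants $\delta,C_0>0$, let $\mathcal L=\{\mathbf l:|\mathbf l|+\delta\tau(\mathbf l)/(2\alpha)\le L\}$.

In the main case $k\ge sd$, the class $\mathcal C$ consists of the expansions over $|\mathbf l|\le\log_2n$ in which every slice $M$ at level $\mathbf l$ satisfies
$$\gamma_2(M)\le C_0\,2^{-s|\mathbf l|+l_{(2)}/2-\delta\tau(\mathbf l)}.\tag{2.4}$$
If $k<sd$, it consists of the expansions over $\mathbf l\in\mathcal L$ with
$$|c_{\mathbf l,\boldsymbol\nu}|\le C_0\,2^{-\alpha|\mathbf l|-\delta\tau(\mathbf l)}.\tag{2.5}$$
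The scalar estimator is
$$\hat\eta\in\arg\min_{h\in\mathcal C}\sum_{i=1}^n\{Z_i-h(\mathbf X_i)\}^2.\tag{2.6}$$
One has $\gamma_2(M)\le\gamma$ exactly when $M$ is the off-diagonal block of a positive semidefinite matrix whose diagonal entries are at most $\gamma$. Thus (2.6) is a semidefinite program of size polynomial in $n$.

For density responses, let $\check\Phi_i$ be the empirical distribution or quantile function of the $i$th sample. For $r=1,\dots,n$, compute $\hat\eta_r$ from (2.6) with responses $Z_{i,r}=\int\cos(\pi ru)\,d\check\Phi_i(u)$, and set
$$\tilde\Phi(t|\mathbf x)=t+\sum_{r=1}^n\frac{2\sin(\pi rt)}{\pi r}\,\hat\eta_r(\mathbf x).$$
The estimator $\hat\Phi(\cdot|\mathbf x)$ is the $L_2$ projection of $\tilde\Phi(\cdot|\mathbf x)$ onto the nondecreasing functions with values in $[0,1]$.

## 3. Theoretical Results

Fix $R\ge1$. Let $\mathcal G$ be the class of real functions $G$ that are $k$ times continuously Fréchet differentiable on the open ball of radius $d+1$ in $\mathbb B$, with $\|D^pG\|\le R$ for $0\le p\le k$. Our assumptions are the following.

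**(C)** The curves $g_j:[0,1]\to\mathbb B$ are $s$ times continuously differentiable, and $\|g_j^{(a)}(x)\|\le1$ for $0\le a\le s$.

**(T)** For every continuous $\varphi:[0,1]\to[-1,1]$, the function $G_\varphi(z)=\mathrm E\int\varphi\,d\Phi_{T(z+\varepsilon)}$ belongs to $\mathcal G$.

**(G)** There is $\theta\in[0,1/2)$ such that, for every bilinear form $\beta$ on $\mathbb B$ of norm at most one and all $u_1,\dots,u_I,v_1,\dots,v_J$ in the unit ball, the matrix $(\beta(u_a,v_b))$ has max-norm at most $RJ^\theta$.

The bound in (C) is a normalization, since the norm of $\mathbb B$ can be rescaled. By dominated convergence, (T) holds for any error distribution on a separable $\mathbb B$ if $z\mapsto\Phi'_{T(z)}$ has $k$ bounded continuous derivatives as a map into $L_1$. The smoothness in (T) can also come entirely from the error, as in Corollary 1.

By (2.3), every Banach space satisfies the inequality in (G) with $\theta=1/2$. Hilbert spaces satisfy it with $\theta=0$. So do spaces of continuous functions on a compact set, because by Grothendieck's theorem their bounded bilinear forms factor through a Hilbert space with a universal constant (see Pisier 2012). This extends, with another constant, to $C^k[0,1]$, which is isomorphic to such a space. Finally, every $J$-dimensional subspace of $L_p$ is within Banach–Mazur distance $J^{|1/2-1/p|}$ of Euclidean space (Lewis 1978). Hence (G) holds for $L_p$ with $1<p<\infty$.

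Let $\mathcal A$ be the class of functions $G\circ g$ with $G\in\mathcal G$ and $g$ satisfying (C), and put
$$\rho_n=n^{-2\alpha/(2\alpha+1)}=\max\big\{n^{-2s/(2s+1)},\ n^{-2k/(2k+d)}\big\}.$$
We fix $0<\delta\le\min\{1/d,(1-2\theta)/6\}$ and take $C_0$ sufficiently large in terms of $(d,s,k,R,\theta)$. Constants $c,C>0$ depend only on these quantities and on $r_0$ below. In particular, the upper bounds do not depend on the dimension of $\mathbb B$ or on $P$.

*Theorem 1.* Assume (G). Let $(\mathbf X_i,Z_i)$ be iid with $|Z|\le1$ and $\mathrm E(Z|\mathbf X)=\eta(\mathbf X)$ for some $\eta\in\mathcal A$. Then
$$\mathrm E\int(\hat\eta-\eta)^2\,dP\le C\rho_n .$$

The parameters $s,k,\delta,C_0$ need not be known. Choosing them on a validation sample preserves the rate, as shown at the end of Section A.3. We now return to densities.

*Theorem 2.* Assume model (2.1), (C), (G), and (T) for the relevant choice of $\Phi$.

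(a) For any sample sizes $N_i\ge1$, which may depend on $(\mathbf X_i,f_i)$,
$$\mathrm E\int\|\hat F(\cdot|\mathbf x)-\bar F(\cdot|\mathbf x)\|_2^2\,dP(\mathbf x)\le C\rho_n .$$
If $\mathrm E(f|\mathbf X=\mathbf x)\ge1/r_0$ for all $\mathbf x$, the bound also holds for the squared Wasserstein distance.

(b) Suppose that $N_i\ge m$ is independent of $(\mathbf X_i,\varepsilon_i)$, and that the derivative of each $\bar Q(\cdot|\mathbf x)$ is bounded by $r_0$ and is $r_0$-Lipschitz. Then
$$\mathrm E\int\|\hat Q(\cdot|\mathbf x)-\bar Q(\cdot|\mathbf x)\|_2^2\,dP(\mathbf x)\le C(\rho_n+m^{-2}).$$
If the densities are observed and $Q_{f_i}$ replaces $\check Q_i$, the bound $C\rho_n$ holds without these two conditions.

For $s=2$ and $k\ge2d$, part (b) gives the squared error $n^{-4/5}$ as soon as $m\ge n^{2/5}$. Some growth of $m$ is necessary for Wasserstein means even without predictors (Bourarach, Heck, and Patilea 2026). We do not claim that the term $m^{-2}$ is optimal.

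*Corollary 1.* In model (2.1), let $\varepsilon$ be Gaussian with Cameron–Martin space $\mathbb H$. Let the $g_j$ be $s$ times continuously differentiable curves in $\mathbb H$, with $\|g_j^{(a)}(x)\|_{\mathbb H}\le A$ for $0\le a\le s$. Then, **for every measurable $T$** and both choices of $\Phi$, conditions (C), (T) and (G) hold with $k=sd$, $\theta=0$ and $R$ depending only on $(A,s,d)$. Hence Theorem 2 applies with $\rho_n=n^{-2s/(2s+1)}$.

In the same setting, Theorem 1 applies to every measurable function of $g(\mathbf X)+\varepsilon$ with values in $[-1,1]$. For responses in any measurable space, multivariate densities included, the conditional probability of each event can therefore be estimated at the univariate rate.

The next result shows that $\rho_n$ is optimal.

*Theorem 3.* Let $\mathbf X$ be uniform, let $\Phi$ be $F$ or $Q$, and let $R$ and $r_0$ be sufficiently large in terms of $(d,s,k)$. Consider the models (2.1) that satisfy (C), (T), (G) and the condition on the target in Theorem 2.

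(a) Every estimator of $\bar\Phi$ based on the fully observed $(\mathbf X_i,f_i)$ has maximal risk at least $c\rho_n$, for each of the losses in Theorem 2. This remains true if $T$ must be a bijection onto the positive continuous densities.

(b) Let $T$ be known and equal to the inverse log density transformation if $\Phi=F$, or the inverse log quantile density transformation if $\Phi=Q$. The maximal risk is still at least $cn^{-2s/(2s+1)}$, even in the setting of Corollary 1 with $A=1$.

Thus not knowing the transformation leaves the minimax rate unchanged if and only if $k\ge sd$. Our last result concerns the scalar problem. It shows that the nonlinear constraint (2.4) and a condition such as (G) are both needed.

*Theorem 4.* Let $\mathbf X$ be uniform and $Z\in\{-1,1\}$, with $\eta=\mathrm E(Z|\mathbf X=\cdot)\in\mathcal A$. For any $k$ and all large $n$, the maximal squared $L_2$ risk is at least a constant multiple of
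$$\rho_n^*=\big\{n^{-1}(\log n)^{d-1}\big\}^{2s/(2s+1)}$$
in each of the following cases.

(a) $\dim\mathbb B\ge d$, and the estimator is linear in $Z_1,\dots,Z_n$, with weights that may depend on the design.

(b) $\mathbb B=L_1[0,1]$, and the estimator is arbitrary.

Among the spaces $L_p[0,1]$ with $1\le p<\infty$, and for $k\ge sd$, the univariate rate is therefore attainable over $\mathcal A$ exactly when $p>1$.

## 4. Illustrations

### 4.1. Gaussian Errors

We prove Corollary 1. Let $\zeta$ be measurable with $|\zeta|\le1$, and put $G(z)=\mathrm E\zeta(z+\varepsilon)$. For $v\in\mathbb H$, let $\hat v$ be the associated $N(0,\|v\|_{\mathbb H}^2)$ variable. The Cameron–Martin formula and the Wick expansion (see Janson 1997) give
$$G(z+v)=\mathrm E\big[\zeta(z+\varepsilon)e^{\hat v-\|v\|^2_{\mathbb H}/2}\big]=\sum_{p\ge0}\frac1{p!}\,\mathrm E\big[\zeta(z+\varepsilon)\,{:}\hat v^p{:}\big].$$
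The Wick product ${:}\hat v_1\cdots\hat v_p{:}$ is symmetric and multilinear, with $L_2$ norm at most $\sqrt{p!}\prod_a\|v_a\|_{\mathbb H}$. Hence $G$ is analytic on $\mathbb H$ and $\|D^pG\|\le\sqrt{p!}$.

Take $\mathbb B=\mathbb H$ with norm $\|\cdot\|_{\mathbb H}/A$, so that (C) and (G) hold. The choice $\zeta(z)=\int\varphi\,d\Phi_{T(z)}$ gives (T) with $R=\max_{0\le p\le sd}A^p\sqrt{p!}$. ∎

The simulation design of Han, Müller, and Park (2020) is an instance. Its error is a Gaussian combination of $\sin(\pi u)$ and $\sin(2\pi u)$, and its components are smooth multiples of $\sin(2\pi u)$.

### 4.2. Standard Transformations With General Errors

Write $\mathcal E(z)=e^z/\int_0^1e^z$. The inverse log quantile density transformation is given by $Q'=\mathcal E(z)$, and the inverse log density transformation by $F'=\mathcal E(z)$.

The $p$th derivative of $z\mapsto\int\varphi\,\mathcal E(z)$ in directions $v_1,\dots,v_p$ is the joint cumulant of $\varphi(V),v_1(V),\dots,v_p(V)$, where $V$ has density $\mathcal E(z)$. It is bounded by $C_p\prod_a\|v_a\|_\infty$, uniformly in $z$. So (T) holds on $\mathbb B=C[0,1]$ for every $k$ and every error distribution on that space, with $\Phi=Q$ and $\Phi=F$, respectively. Components that are twice continuously differentiable in $(u,x_j)$ satisfy (C) with $s=2$, after rescaling the norm.

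For the log hazard transformation on $[0,y_0]$, with $y_0<1$, put $\Lambda(y)=\int_0^{y\wedge y_0}e^z$. The density is $e^{z-\Lambda}$ on $[0,y_0]$ and $e^{-\Lambda}/(1-y_0)$ beyond. Its $p$th derivative in unit directions of $C[0,y_0]$ is at most $C_p(1+\Lambda)^pf$. This has a uniformly bounded integral, because $\Lambda(Y)$ is stochastically smaller than a standard exponential variable. Hence (T) holds with $\Phi=F$ for every $k$.

By the chain rule, these conclusions persist when $T$ is replaced by $T\circ S$, for any unknown $S:\mathbb B\to\mathbb B$ with bounded continuous derivatives of orders $1,\dots,k$.

## Appendix: Proofs

### A.1. Coefficient Bounds

*Lemma 1.* Assume (G) and let $\eta\in\mathcal A$. Its coefficients satisfy $|c_{\mathbf l,\boldsymbol\nu}|\le C2^{-\alpha|\mathbf l|}$. At every level they also satisfy (2.4) if $k\ge sd$, and (2.5) if $k<sd$.

*Proof.* With $w_{l,\nu}=\psi_{l,\nu}/\|\psi_{l,\nu}\|_2^2$, we have $c_{\mathbf l,\boldsymbol\nu}=\int\eta\prod_jw_{l_j,\nu_j}$. For $l\ge1$, the function $w_{l,\nu}$ is orthogonal to polynomials of degree at most $s$. Its iterated primitives $w^{[a]}_{l,\nu}$, $1\le a\le s+1$, therefore vanish outside the interior of its supporting interval, and $\|w_{l,\nu}^{[a]}\|_1\le C2^{-al}$.

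By the chain rule, $\partial^{\mathbf a}\eta$ is continuous and bounded by $C$ whenever all $a_j\le s$ and $\sum a_j\le k$. Integrating by parts in the coordinates with $l_j\ge1$ gives, for all such $\mathbf a$,
$$|c_{\mathbf l,\boldsymbol\nu}|\le C2^{-\sum_ja_jl_j}.\tag{A.1}$$
Relabel the coordinates so that $l_1\ge\dots\ge l_d$.

Suppose first that $k<sd$. The polytope $\{\mathbf a\in[0,s]^d:\sum a_j=k\}$ has integer vertices, so (A.1) holds at each of its points. One such point is $(\alpha+1/d,\alpha,\dots,\alpha,\alpha-1/d)$. This gives (2.5).

Now let $k\ge sd$. The first claim is (A.1) with all $a_j=s$. If $l_2=0$, then (2.4) follows from (2.3), so assume $l_2\ge1$.

Put $K_{0,\nu}=w_{0,\nu}$, and $K_{l,\nu}=(-1)^s2^{sl}w^{[s]}_{l,\nu}$ for $l\ge1$. All these kernels have $L_1$ norm at most $C$. For $l\ge1$ they vanish at $0$ and $1$ and integrate to zero, and
$$\|K'_{l,\nu}\|_1\le C2^l,\qquad\Big|\int K_{l,\nu}h\Big|\le C2^{-l}\|h'\|_\infty .\tag{A.2}$$
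With $a_j=s\,1\{l_j\ge1\}$,
$$2^{s|\mathbf l|}c_{\mathbf l,\boldsymbol\nu}=\int\partial^{\mathbf a}\eta(\mathbf x)\prod_jK_{l_j,\nu_j}(x_j)\,d\mathbf x.\tag{A.3}$$

Since $g$ is additive, $\partial^{\mathbf a}\eta$ is a sum of at most $C$ terms
$$\Theta(\mathbf x)=D^pG(g(\mathbf x))\big[\mathbf v_j(x_j):l_j\ge1\big].$$
Here $\mathbf v_j$ is a list of derivatives of $g_j$ whose orders are positive and sum to $s$, and $p\le sd$ is the total length of the lists. Call $\mathbf v_j$ *rough* if it is the single vector $g_j^{(s)}$. A list that is not rough has a bounded derivative in $x_j$.

Fix $\nu_3,\dots,\nu_d$. Let $M$ be the matrix, indexed by $(\nu_1,\nu_2)$, that one term $\Theta$ contributes to (A.3). It has at most $C2^{l_2}$ columns. It suffices to prove
$$\gamma_2(M)\le C2^{l_2/2}\big(2^{-\delta l_2}+2^{-(l_1-l_d)}\big).\tag{A.4}$$

*Case 1: $p<sd$, and $\mathbf v_j$ is not rough for some $j\in\{1,2\}$.* Since $p+1\le k$, we have $|\partial_j\Theta|\le C$. By (A.2), the entries of $M$ are at most $C2^{-l_j}\le C2^{-l_2}$. Now (A.4) follows from (2.3).

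*Case 2: $p<sd$, and $\mathbf v_1,\mathbf v_2$ are both rough.* As $\gamma_2$ is a norm and the kernels are bounded in $L_1$, it is enough to bound the matrix obtained for fixed $x_3,\dots,x_d$. Then
$$\Theta=\beta_{x_1,x_2}\big(g_1^{(s)}(x_1),g_2^{(s)}(x_2)\big),$$
where the bilinear forms $\beta_{x_1,x_2}$ have norm at most $C$. They are $C$-Lipschitz in $(x_1,x_2)$, again because $p+1\le k$.

Divide $[0,1]$ into $q=\lceil2^{\delta l_2}\rceil$ equal intervals $I_a$. On each square $I_a\times I_b$, replace $\beta_{x_1,x_2}$ by its value $\beta^{ab}$ at the center. This changes each matrix entry by at most $C/q$, and hence the max-norm by at most $C2^{l_2/2}/q$. The new entries are
$$\sum_{a,b=1}^q\beta^{ab}\Big(\int_{I_a}K_{l_1,\nu_1}g_1^{(s)},\ \int_{I_b}K_{l_2,\nu_2}g_2^{(s)}\Big).$$
The integrals have norm at most $C$ in $\mathbb B$. By (G), this matrix has max-norm at most $Cq^22^{\theta l_2}$. Since $2\delta+\theta\le1/2-\delta$, (A.4) follows.

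*Case 3: $p=sd$.* Now all $l_j\ge1$, and each $\mathbf v_j$ consists of $s$ copies of $g_j'$. No further derivative of $G$ need exist, so we move one derivative from the coarsest coordinate to the finest.

Let $W$ be obtained from $\Theta$ by deleting one copy of $g_d'$ and replacing $D^{sd}G$ by $D^{sd-1}G$. Let $W_1$ be obtained from $W$ by replacing one remaining copy of $g_d'$ by $g_d''$. Then
$$\Theta=\partial_dW-(s-1)W_1 .$$
Because $s\ge2$ and $d\ge2$, both $\partial_1W$ and $\partial_1W_1$ are bounded by $C$. Integrate the first term by parts in $x_d$, and apply (A.2) in $x_1$ to both terms. The entries of $M$ are then at most $C2^{l_d-l_1}$, and (2.3) gives (A.4). ∎

### A.2. A Least Squares Inequality

The next lemma is a form of the offset Rademacher bound of Liang, Rakhlin, and Sridharan (2015). Let $P_n$ denote the sample average and let $\sigma_1,\dots,\sigma_n$ be independent random signs.

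We use the following contraction inequality (Meir and Zhang 2003). If the $\phi_i$ are $\lambda$-Lipschitz and $B$ is any function on a set of vectors $v\in\mathbb R^n$, then
$$\mathrm E\sup_v\Big\{B(v)+\sum_i\sigma_i\phi_i(v_i)\Big\}\le\mathrm E\sup_v\Big\{B(v)+\lambda\sum_i\sigma_iv_i\Big\}.$$

*Lemma 2.* Suppose that $|Z|\le b$ and that all members of a class $\mathcal C$ are bounded by $b$. For any $h^*\in\mathcal C$, the least squares estimator over $\mathcal C$ satisfies
$$\mathrm E\,P(\hat\eta-\eta)^2\le2P(h^*-\eta)^2+\Omega,\qquad\Omega=\mathrm E\sup_{v\in\mathcal C-\eta}\{20b\,P_n\sigma v-P_nv^2\}.$$

*Proof.* Put $\xi=Z-\eta(\mathbf X)$. The function $\hat\eta-\eta$ minimizes $P_n(v^2-2\xi v)$ over $v\in\mathcal C-\eta$. Subtracting and adding twice this criterion gives
$$\mathrm E\,P(\hat\eta-\eta)^2\le2P(h^*-\eta)^2+\mathrm E\sup_v\{Pv^2-\tfrac32P_nv^2\}+\mathrm E\sup_v\{4P_n\xi v-\tfrac12P_nv^2\}.$$
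Let $P_n'$ be the average over an independent sample. The first expected supremum is at most
$$\mathrm E\sup_v\{\tfrac54(P_n'-P_n)v^2-\tfrac14(P_n'+P_n)v^2\}\le2\,\mathrm E\sup_v\{\tfrac54P_n\sigma v^2-\tfrac14P_nv^2\}.$$
The square is $4b$-Lipschitz on $[-2b,2b]$, so this is at most $\Omega/2$ by contraction.

For the second, condition on the design. Symmetrization replaces $\xi_i$ by $\sigma_i(Z_i-Z_i')$, where $Z_i'$ is a conditionally independent copy of $Z_i$. Since $|Z_i-Z_i'|\le2b$, contraction again gives the bound $\Omega/2$. ∎

### A.3. Proof of Theorem 1

At most $C(t+1)^d$ levels have $\tau(\mathbf l)=t$ and a given value of $|\mathbf l|$. Summing first over $|\mathbf l|$ and then over $t$ gives, for fixed $0<\gamma\le\alpha$,
$$\sum_{\mathbf l\in\mathcal L}2^{|\mathbf l|}\le C2^L,\qquad\sum_{\mathbf l\notin\mathcal L}2^{-\gamma|\mathbf l|-\delta\tau(\mathbf l)}\le C2^{-\gamma L}.\tag{A.5}$$

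Since $\sum_{\boldsymbol\nu}|\psi_{\mathbf l,\boldsymbol\nu}|\le C$, the class $\mathcal C$ is uniformly bounded by a constant $b\ge1$. By Lemma 1, the expansion of $\eta$ converges absolutely and uniformly. Its sum is $\eta$ everywhere, because piecewise polynomial projections of a continuous function converge uniformly.

Let $h^*$ be the truncation of this expansion to the levels used in $\mathcal C$. Then $h^*\in\mathcal C$ by Lemma 1. The error $\|h^*-\eta\|_\infty$ is at most $C/n$ if $k\ge sd$, and at most $C2^{-\alpha L}$ if $k<sd$, by (A.5). In both cases its square is at most $C\rho_n$.

It remains to bound $\Omega$. Condition on the design and identify functions with their vectors of values in $\mathbb R^n$. Let $\Pi$ be the orthogonal projection onto the span of the $\psi_{\mathbf l,\boldsymbol\nu}$ with $\mathbf l\in\mathcal L$. Its rank is at most $C2^L$. For $v=h-\eta$ and $\lambda=20b$,
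$$\lambda\langle\sigma,v\rangle-|v|^2\le\frac{\lambda^2}4|\Pi\sigma|^2+\lambda\sum_{\mathbf l\notin\mathcal L}\langle\sigma,(I-\Pi)h_{\mathbf l}\rangle-\lambda\langle\sigma,(I-\Pi)\eta\rangle .$$
The first term has mean at most $C2^L$. The last does not depend on $h$ and has mean zero. If $k<sd$, the sum is empty, and $\Omega\le C2^L/n=C\rho_n$.

For $k\ge sd$ we follow the treatment of max-norm balls by Srebro and Shraibman (2005). By Grothendieck's inequality, a matrix with $\gamma_2(M)\le1$ lies in twice the convex hull of the rank-one sign matrices. At level $\mathbf l$, at most $\exp(C2^{|\mathbf l|-l_{(2)}})$ coefficient arrays have a rank-one sign matrix in every slice. Each defines a function bounded by $C$, whose image under $I-\Pi$ has length at most $C\sqrt n$.

The maximal inequality $\mathrm E\max_{y\in S}\langle\sigma,y\rangle\le\max_{y\in S}|y|\,(2\log|S|)^{1/2}$ and (2.4) now give
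$$\mathrm E\sup_{h\in\mathcal C}\langle\sigma,(I-\Pi)h_{\mathbf l}\rangle\le C\sqrt n\,2^{-(s-1/2)|\mathbf l|-\delta\tau(\mathbf l)}.$$
By (A.5),
$$\Omega\le C\big\{2^L/n+n^{-1/2}2^{-(s-1/2)L}\big\}\le Cn^{-2s/(2s+1)}.$$
Lemma 2 completes the proof. ∎

To choose the tuning parameters, compute (2.6) on half of the sample for all admissible integer values of $s,k,1/\delta,C_0$ up to $2+\log n$. Clip the fits to $[-1,1]$ and select among them by least squares on the other half. For each $v$,
$$\mathrm E\exp\{2\lambda^{-2}(\lambda\langle\sigma,v\rangle-|v|^2)\}\le1,$$
so a finite class $\mathcal C$ has $\Omega\le C\log|\mathcal C|/n$. Lemma 2, applied conditionally on the first half, shows that the selected fit has risk $O(\rho_n)$.

### A.4. Proof of Theorem 2

Let $\Phi^*(\cdot|\mathbf x)=\mathrm E(\check\Phi_i|\mathbf X_i=\mathbf x)$, $\eta_r(\mathbf x)=\mathrm E(Z_{i,r}|\mathbf X_i=\mathbf x)$ and $\varphi_r(u)=\cos(\pi ru)$.

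For $\Phi=F$, the empirical distribution function is unbiased given $(\mathbf X_i,f_i,N_i)$. Hence $\Phi^*=\bar\Phi$ and $\eta_r=G_{\varphi_r}\circ g\in\mathcal A$. The same holds for $\Phi=Q$ when the densities are observed.

For sampled quantile functions, $Z_{i,r}=\int_0^1\varphi_r(\check F_i(y))\,dy$, and $N_i\check F_i(y)$ is conditionally binomial. Thus
$$\mathrm E(Z_{i,r}|\mathbf X_i,f_i,N_i)=\int B_{N_i}\varphi_r\,dQ_{f_i},$$
where $B_N$ is the Bernstein operator. By the independence of $N_i$, we get $\eta_r=G_\varphi\circ g$ with $\varphi=\mathrm EB_{N_i}\varphi_r$. This $\varphi$ is continuous and bounded by one, so again $\eta_r\in\mathcal A$.

In all cases, (2.2) and Theorem 1 yield
$$\mathrm E\int\|\tilde\Phi-\Phi^*\|_2^2\,dP\le\sum_{r\le n}\frac{2C\rho_n}{\pi^2r^2}+\sum_{r>n}\frac2{\pi^2r^2}\le C\rho_n .$$
The final projection is onto a closed convex set that contains $\bar\Phi(\cdot|\mathbf x)$, so it cannot increase the distance to $\bar\Phi$.

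For (b) it remains to bound $Q^*-\bar Q$. Given $N_i=N$, we may write $\check Q_i(u)=Q_{f_i}(U)$, where $U$ is the $\lceil Nu\rceil$th order statistic of $N$ uniform variables independent of $(\mathbf X_i,f_i)$. Hence $Q^*(u|\mathbf x)=\mathrm E\bar Q(U|\mathbf x)$. Given $N$, we have $|\mathrm EU-u|\le1/N$ and $\mathrm{var}(U)\le1/(4N)$. Taylor's formula gives $|Q^*-\bar Q|\le2r_0/m$.

For the last claim in (a), fix $\mathbf x$ and let $\mathcal R$ be the region between the graphs of $\hat F$ and $\bar F$. Integrating over its vertical and horizontal sections gives
$$\|\hat F-\bar F\|_2^2=2\iint_{\mathcal R}|u-\bar F(y)|\,du\,dy,\qquad d_W^2(\hat F,\bar F)=2\iint_{\mathcal R}|y-\bar F^{-1}(u)|\,dy\,du .$$
If $\bar F'\ge1/r_0$, the second integrand is at most $r_0$ times the first. ∎

### A.5. Proof of Theorem 3

Let $\mathbb B=\{z\in C[0,1]:z(0)=0\}$. It is the range of a projection of norm two on $C[0,1]$, so it satisfies (G) with $\theta=0$. Define $T_0$ by $\Phi'_{T_0(z)}=\mathcal E(z)$. This is a bijection from $\mathbb B$ onto the positive continuous densities.

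Put $e_j(t)=t^{j+1}$ for $0\le j\le d$, and choose bounded linear functionals $\lambda_1,\dots,\lambda_d$ with $\lambda_j(e_a)=1\{a=j\}$ for $0\le a\le d$. Let $\varepsilon=\xi e_0$ with $\xi$ standard normal. We use two families of models, each indexed by a real function $H$.

1. Take $H$ in the unit ball of $C^s[0,1]$. Set $T=T_0$, $g_1(x_1)=H(x_1)e_0$, and $g_j=0$ for $j\ge2$. This family is in the setting of Corollary 1 with $A=1$.
2. Take $H$ in the unit ball of $C^k(\mathbb R^d)$. Set $g_j(x_j)=x_je_j$ and $T=T_0\circ S_H$, where $S_H(z)=z+H(\lambda_1z,\dots,\lambda_dz)e_0$. The map $S_H$ is a bijection with inverse $S_{-H}$.

Both families satisfy (C), and they satisfy (T) by Section 4.2. In both,
$$\Phi_f'=\mathcal E\big(z_{\mathbf X}+\{H(\mathbf X)+\xi\}e_0\big),$$
where $z_{\mathbf x}$ is known and equals $0$ or $\sum_jx_je_j$. The conditions on the targets hold because $\xi$ has exponential moments. The data are a known function of the Gaussian regression sample $(\mathbf X_i,H(\mathbf X_i)+\xi_i)$.

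Define $\mu(\mathbf x,h)=\mathrm E\int t\,\mathcal E(z_{\mathbf x}+(h+\xi)e_0)(t)\,dt$. Its derivative in $h$ is the expected variance of the density inside the integral. By continuity, this is at least $c$ for $|h|\le1$. Moreover,
$$\mu(\mathbf x,H(\mathbf x))=1-\int_0^1\bar\Phi(t|\mathbf x)\,dt .$$
Given any estimator $\hat\Phi$, clip $1-\int\hat\Phi$ to the range of $\mu(\mathbf x,\cdot)$ on $[-1,1]$ and invert. This gives an estimator $\hat H$ with $|\hat H-H|\le C|\int(\hat\Phi-\bar\Phi)|$. The last integral is bounded by the $L_2$ distance. It is also bounded by $d_W$, since $\int F+\int Q=1$.

The minimax squared $L_2$ risk for a Gaussian regression function of $D$ variables with $a$ bounded derivatives is at least $cn^{-2a/(2a+D)}$ (Stone 1982). The first family gives (b), and the two together give (a). ∎

### A.6. Proof of Theorem 4

For a large integer $M$, let $\mathcal N$ be the set of vectors $\boldsymbol\nu$ of positive integers with $\prod_j\nu_j\le M$. Its cardinality is $D\asymp M(\log M)^{d-1}$. The functions $\chi_{\boldsymbol\nu}(\mathbf x)=\prod_j\sqrt2\cos(2\pi\nu_jx_j)$ are orthonormal. We will choose $M$ with $nM^{-2s}\asymp D$, so that $M^{-2s}\asymp\rho_n^*$.

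(a) We use the fact that the risk of a linear estimator depends only on second moments (see Donoho, Liu, and MacGibbon 1990). Choose biorthogonal unit vectors $e_1,\dots,e_d$ and unit functionals $\lambda_1,\dots,\lambda_d$. Take $g_j(x)=(2\pi\nu_j)^{-s}\cos(2\pi\nu_jx)e_j$, and let $G$ be a small multiple of $\prod_j\lambda_j$. This shows that $\pm a\chi_{\boldsymbol\nu}\in\mathcal A$ for all $\boldsymbol\nu\in\mathcal N$, where $a=cM^{-s}$. We may assume that these functions are bounded by $1/2$.

Under the uniform prior on them, the coefficient vector $\vartheta$ has mean zero and covariance $(a^2/D)I$. Given the design, $\mathbf Z=B\vartheta+\boldsymbol\xi$ with $B=(\chi_{\boldsymbol\nu}(\mathbf X_i))$. The noise is uncorrelated with $\vartheta$ and has covariance at least $\frac34I$. The best linear predictor of $\vartheta$ therefore has mean squared error at least
$$\operatorname{tr}\big\{(Da^{-2}I+\tfrac43B^\top B)^{-1}\big\}\ge D^2\big/\operatorname{tr}(Da^{-2}I+\tfrac43B^\top B).$$
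We have $\mathrm E\operatorname{tr}B^\top B=nD$. By the inequalities of Bessel and Jensen, the maximal risk is at least $\{a^{-2}+4n/(3D)\}^{-1}\asymp\rho_n^*$.

(b) Let
$$\kappa(t)=\sum_{0<|r|<2M}\Big(1-\frac{|r|}{2M}\Big)(2\pi\mathrm ir)^{-s}e^{2\pi\mathrm irt},\qquad\mathcal Ju(\mathbf x)=\int_{[0,1]^d}u(\mathbf t)\prod_j\kappa(x_j-t_j)\,d\mathbf t .$$
The derivative $\kappa^{(s)}$ is a Fejér kernel minus one. The lower derivatives have mean zero, so $\|\kappa^{(a)}\|_1\le2$ for all $a\le s$.

Identify $L_1[0,1]$ with the $\ell_1$-sum of $d$ copies of itself. Place $g_j(x)=\kappa(x-\cdot)/2$ in the $j$th copy, and let $G(z_1,\dots,z_d)$ be a small multiple of $\int u(\mathbf t)\prod_jz_j(t_j)\,d\mathbf t$. With $A_1=10\cdot2^d$, there is then a constant $c_1\le1$ such that $c_1\mathcal Ju$ belongs to $\mathcal A$ and is bounded by $1/2$ whenever $|u|\le A_1$.

The entropy of such classes is known (see Dũng, Temlyakov, and Ullrich 2018). We construct the packing that we need directly.

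*Separation.* For a sign vector $\omega$, let $S_\omega=D^{-1/2}\sum_{\mathcal N}\omega_{\boldsymbol\nu}\chi_{\boldsymbol\nu}$. Let $u_\omega$ be $S_\omega$ clipped to $[-A_1,A_1]$, and put $\eta_\omega=c_1\mathcal Ju_\omega$. For uniformly random $\omega$,
$$\mathrm E\|S_\omega-u_\omega\|_2^2\le A_1^{-2}\,\mathrm E\|S_\omega\|_4^4\le3\cdot4^dA_1^{-2}<1/32 .$$
So at least half of the sign vectors have $\|S_\omega-u_\omega\|_2\le1/4$.

A Hamming ball of radius $D/4$ contains at most $2^De^{-D/8}$ points. We can therefore select at least $e^{D/8}/2$ of these sign vectors with $\|S_\omega-S_{\omega'}\|_2\ge1$ for all distinct pairs. For each pair, the projection of $u_\omega-u_{\omega'}$ onto the span of $\{\chi_{\boldsymbol\nu}:\boldsymbol\nu\in\mathcal N\}$ has norm at least $1/2$. The Fourier multiplier $\mathcal J$ has modulus at least $cM^{-s}$ at the corresponding frequencies. Hence $\|\eta_\omega-\eta_{\omega'}\|_2\ge cM^{-s}$.

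*Localization.* Since $\|u_\omega\|_2\le1$, every $\eta_\omega$ lies in the ellipsoid with semi-axes $\prod_j|\nu_j|^{-s}$, indexed by the frequencies with no zero coordinate. Let $M'=c_2M$. The frequencies with $\prod_j|\nu_j|>M'$ contribute at most $M'^{-s}$ to the norm.

By comparing volumes, the rest of the ellipsoid is covered by balls of radius $M'^{-s}$ whose number has logarithm at most
$$\sum_{\prod|\nu_j|\le M'}\log\Big\{3\Big(M'\Big/\prod_j|\nu_j|\Big)^s\Big\}\le CM'(\log M)^{d-1}.$$
This is at most $D/16$ for small $c_2$. Hence at least $e^{D/16}/2$ of the selected functions are within $CM^{-s}$ of each other.

The Kullback–Leibler divergences between the corresponding sample distributions are at most $CnM^{-2s}$. Choose $M$ so that this is a sufficiently small constant multiple of $D$. Fano's inequality gives the lower bound $cM^{-2s}\asymp\rho_n^*$. ∎
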